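# Core Convergence in Resource Exchange on Undirected Networks with Dispersed Trade

Claude

*Autonomous unpublished manuscript*

**Abstract.** In resource exchange over an undirected network, the bottleneck decomposition gives an allocation that is fair and that no coalition can improve upon. We prove an approximate converse. Let $L$ be the relative loss in a fairness index that this allocation maximizes. Let $Y$ be any allocation in which no transfer exceeds an $\varepsilon$ share of the giver's resource or of the receiver's utility. Then every coalitionally stable allocation $X$ satisfies $L(X)\le 4\varepsilon+8L(Y)$. So whenever fair trade can be dispersed in this way, stability forces the fair utilities up to an average loss $O(\varepsilon)$, whatever the size and weights of the network. This order is optimal, and the statement fails on directed networks. The proof rests on a polynomial time algorithm that finds a blocking coalition for every allocation violating the bound. On sufficiently strong regular expanders with bounded weights, where the degree may be constant, we show that every stable allocation gives exactly the fair utilities.

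**Keywords:** Core Convergence · Fair Allocation · Resource Exchange · Bottleneck Decomposition

## 1 Introduction

In a peer-to-peer system, users trade spare bandwidth or storage with their neighbors and no money changes hands. The standard model is an undirected graph $G=(V,E;w)$. Agent $u$ owns $w_u>0$ units of a divisible resource and gives a fraction $x_{uv}\ge0$ of it to each neighbor $v\in\Gamma(u)$, with $\sum_v x_{uv}\le1$. Under the allocation $X=(x_{uv})$, agent $v$ has utility $U_v=\sum_u x_{uv}w_u$ and exchange ratio $\beta_v=U_v/w_v$.

Two notions of fairness have been studied in this model. Wu and Zhang [19] introduced proportional response and obtained its outcome, a market equilibrium, from the *bottleneck decomposition* of $G$. Georgiadis, Iosifidis and Tassiulas [15] asked that the exchange ratios be lexicographically optimal (lex-optimal). Yan and Zhu [20] computed the decomposition in polynomial time, showed that the resulting *BD allocation* meets both notions, and asked what other notions of fairness would be appropriate. Related work has determined how much a single agent can gain by misreporting or by splitting its identity [8, 9].

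Any such notion must allow for the fact that participation is voluntary. If a group of agents can all do better by trading among themselves, they will leave. An allocation with no such group is *stable*, and the stable allocations form the *core*. The lex-optimal allocation is stable [15], but on a star the core also contains very unfair allocations. We ask when stability alone forces the BD utilities. This is the network form of Edgeworth's conjecture [12] that competition shrinks the core to the market equilibrium.

Our main result, Theorem 2, compares any stable allocation with any dispersed one on an arbitrary undirected network. It shows that the core is close to the BD utilities, on average over agents, as soon as some nearly fair allocation makes no agent depend much on a single partner. On such networks, every other notion of fairness is either unstable or close to the one we already have. For example, every stable allocation has loss at most $4/d$ on any $d$-regular graph with equal weights.

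We also determine several ways in which the result can and cannot be strengthened.

- When an exactly fair allocation is dispersed and the agents' wealths are comparable, small connected coalitions suffice (Theorem 4).
- On sufficiently strong regular expanders with bounded weights, the core contains a single utility vector (Theorem 5).
- The $O(\varepsilon)$ bound extends to linear exchange markets with arbitrary valuations, provided some equilibrium is dispersed and its trading partners want each other's goods (Theorem 3).
- The order of the bound is optimal, it cannot be made to hold for each agent separately, and it fails on directed networks (Propositions 3 and 4).

Core convergence has a long history. Debreu and Scarf [11] proved it by replicating a fixed economy, and Debreu [10] found its generic rate for smooth economies. Anderson [2] removed replication, and Mas-Colell [16] and Barman and Echenique [5] bounded the size of the coalitions needed. Braverman et al. [7] recently treated economies with satiable agents. The error bounds in [2, 5, 16] deteriorate as the number of goods grows. In a network each agent's resource is a separate good, so these bounds do not yield convergence here. Ostroy and Zame [18] and Anderson and Zame [3] studied infinitely many goods, where the conjecture can fail, and the idea that markets must be thick comes from that literature. We know of no earlier core convergence theorem for resource exchange networks whose bound is independent of the number of agents and goods.

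Section 2 gives the definitions. Section 3 presents the algorithm for finding a blocking coalition. Section 4 derives the convergence theorems and their limits, and Section 5 concludes. Three proofs are in the Appendix.

## 2 Preliminary

A network has $n$ agents, $m$ edges and no isolated vertex. For a vector $q$ and a set $S$, write $q(S)=\sum_{v\in S}q_v$. Let $\Gamma(S)=\bigcup_{v\in S}\Gamma(v)$ and $t_+=\max(t,0)$. A sum over $(u,v)$ ranges over ordered pairs of adjacent agents.

**Definition 1 (Bottleneck Decomposition [19]).** Let $V_1=V$. While $V_i\neq\emptyset$, let $B_i$ be the maximal nonempty $S\subseteq V_i$ minimizing $w(\Gamma(S)\cap V_i)/w(S)$, and let $\alpha_i$ be the minimum. Put $C_i=\Gamma(B_i)\cap V_i$ and $V_{i+1}=V_i\setminus(B_i\cup C_i)$.

**Proposition 1 ([19, 20]).** *In a connected network, $0<\alpha_1<\dots<\alpha_k\le1$. There is an allocation $X^*$, the BD allocation, with exchange ratio $\alpha_i$ on $B_i$ and $1/\alpha_i$ on $C_i$. It is lex-optimal.*

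A disconnected network is treated component by component. We write $r_v$ for the exchange ratio of $v$ under $X^*$, and call $U^*_v=r_vw_v$ its *fair utility*. An allocation is *fair* if it gives every agent its fair utility.

**Definition 2 (Blocking and Stability).** A nonempty set $S\subseteq V$ *blocks* a vector $U\in\mathbb R^V_{\ge0}$ if some allocation on the induced subgraph $G[S]$ gives every $v\in S$ more than $U_v$. An allocation is *stable* if no set blocks its utility vector.

Requiring every member to gain makes the core as large as possible. Our positive results therefore also hold if some members of a blocking coalition are allowed to be indifferent.

**Definition 3 (Fairness Loss).** Let $F(X)=\sum_v\sqrt{w_vU_v(X)}$. The *loss* of $X$ is $L(X)=1-F(X)/F(X^*)$.

Here $F=\sum_vw_v\sqrt{\beta_v}$ is Atkinson's welfare function [4], with parameter $1/2$, applied to the exchange ratios.

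**Definition 4 (Dispersion).** For $0<\varepsilon\le1$, an allocation $Y=(y_{uv})$ is *$\varepsilon$-dispersed* if $y_{uv}w_u\le\varepsilon\min\{w_u,U_v(Y)\}$ for all $(u,v)$.

As an example, take a star with $k$ leaves and unit weights. Suppose that every leaf gives everything to the center, which gives everything to one leaf. This is stable, because a blocking coalition would need the center and the center cannot gain. Its index is $\sqrt k+1$, against $F(X^*)=2\sqrt k$, so the loss tends to $1/2$. Each leaf has only one partner, so fair trade cannot be dispersed.

The loss controls the distance to the fair utilities. Define
$$p_v=w_v\sqrt{r_v},\qquad P=p(V)=F(X^*),\qquad z_v(X)=U_v(X)/U_v^*,$$
$$\Delta(X)=\frac1P\sum_vp_v\left(1-\sqrt{z_v}\right)^2,\qquad \delta(X)=1-\frac1P\sum_vp_vz_v .$$
We call $p_v$ the *wealth* of $v$.

**Proposition 2.**

1. *Every edge $uv$ satisfies $r_ur_v\ge1$.*
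2. *Every allocation satisfies $\delta(X)\ge0$ and $2L(X)=\Delta(X)+\delta(X)$.*
3. *$L(X)=0$ if and only if $X$ is fair. A fair allocation gives out all resources and uses only edges with $r_ur_v=1$.*
4. *$X^*$ is stable* [15].

*Proof.* For (1), we may assume $r_u<1$, so $u\in B_i$ for some $i$. A neighbor $v$ cannot lie in $B_j$ with $j<i$, since $u$ would then lie in $C_j$. Hence $v\in C_j$ for some $j\le i$, and $r_v\ge1/\alpha_i$.

By (1), every allocation within a set $S$ satisfies
$$\sum_{v\in S}p_vz_v=\sum_{(u,v)}\frac{x_{uv}w_u}{\sqrt{r_v}}\le\sum_{(u,v)}x_{uv}w_u\sqrt{r_u}\le p(S).\tag{1}$$
This proves claim (4) and $\delta\ge0$. The identity in claim (2) follows from $PL=\sum_vp_v(1-\sqrt{z_v})$ and $2(1-\sqrt z)=(1-\sqrt z)^2+(1-z)$. Thus $L=0$ exactly when $z\equiv1$. In that case both inequalities in display (1) are equalities for $S=V$, which gives claim (3). ∎

## 3 Computation of a Blocking Coalition

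Fix a network and an arbitrary vector $U\ge0$, which need not come from an allocation. Put $\beta_v=U_v/w_v$, and call an edge $uv$ *profitable* if $\beta_u\beta_v<1$.

The endpoints of a profitable edge can trade at a rate that both prefer to their present ratios. They need not form a blocking pair, because one of them may be too small to supply the other. We must therefore find a whole set of agents whose sizes fit together. We first find a suitable bottleneck, and then show that it either blocks or singles out an agent with little left to gain.

We use two forms of the supply–demand theorem [14].

**Lemma 1.**

1. *A nonempty set $S$ blocks $U$ if and only if $U(B)<w(\Gamma(B)\cap S)$ for every nonempty $B\subseteq S$.*
2. *The agents of a set $T$ can send all their resources to neighbors, with each $u$ receiving at most $U_u$, if and only if $w(A)\le U(\Gamma(A))$ for every $A\subseteq T$.*

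The strict form (1) follows from the usual one by adding a sufficiently small positive amount to every demand.

### 3.1 Finding a Minimal Oversupplied Set

Let $H$ be a subgraph formed by a nonempty set of profitable edges and their endpoints. In this subsection all neighborhoods are taken in $H$. Call $A\subseteq V(H)$ *oversupplied* if $w(A)>U(\Gamma(A))$. This says that the bottleneck ratio of $A$ is below 1 when its neighbors are weighted by their utilities.

**Lemma 2.** *$V(H)$ contains an oversupplied set.*

*Proof.* Otherwise Lemma 1(2) gives amounts $f_{uv}\ge0$ on the edges of $H$ with $\sum_vf_{uv}=w_u$ and $\sum_uf_{uv}\le U_v$. Choose numbers $\beta'_v>\beta_v$ such that $\beta'_u\beta'_v<1$ on every edge of $H$. Summing over $V(H)$,
$$\sum_uw_u\sqrt{\beta'_u}=\sum_{(u,v)}f_{uv}\sqrt{\beta'_u}<\sum_{(u,v)}\frac{f_{uv}}{\sqrt{\beta'_v}}\le\sum_v\frac{U_v}{\sqrt{\beta'_v}}\le\sum_vw_v\sqrt{\beta'_v},$$
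a contradiction. ∎

**Lemma 3.** *Let $A$ be an inclusion-minimal oversupplied set, and let $v\in A$ have the largest ratio $\beta_v$ in $A$. If*
$$\sum_{u\in\Gamma_H(v)}w_u(1-\beta_u\beta_v)>U_v,\tag{2}$$
*then $S=A\cup\Gamma_H(A)$ blocks $U$.*

The statement was suggested by the theorem of Bondy and Fan [6] that large weighted degrees force a heavy path. The proof is different.

*Proof.* We show that $A$ can supply $\Gamma(A)$ and that $\Gamma(A)$ can supply $A$.

Let $\emptyset\ne B\subseteq\Gamma(A)$. Then $A'=A\setminus\Gamma(B)$ is a proper subset of $A$, and $\Gamma(A')\subseteq\Gamma(A)\setminus B$. By minimality,
$$w(A')\le U(\Gamma(A))-U(B)<w(A)-U(B).$$
Hence
$$U(B)<w(A\cap\Gamma(B))\qquad(\emptyset\ne B\subseteq\Gamma(A)).\tag{3}$$

For $u\in\Gamma(A)$, let $\hat\beta_u$ be the largest ratio of a neighbor of $u$ in $A$. Then $\beta_u\hat\beta_u<1$. Let $B$ be a proper subset of $A$. By minimality and Lemma 1(2), there is a flow $f$ that sends out all the resources of $B$ and gives each $u$ at most $U_u$. So
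$$U(B)=\sum_{t\in B}\sum_uf_{tu}\beta_t\le\sum_{u\in\Gamma(B)}U_u\hat\beta_u=\sum_{u\in\Gamma(B)}w_u\beta_u\hat\beta_u.\tag{4}$$
If $B\ne\emptyset$, the last sum is less than $w(\Gamma(B))$. To treat $A$ itself, apply (4) to $A\setminus\{v\}$ and note that $\hat\beta_u=\beta_v$ for $u\in\Gamma(v)$. By (2),
$$U(A)\le U_v+w(\Gamma(A))-\sum_{u\in\Gamma(v)}w_u(1-\beta_u\beta_v)<w(\Gamma(A)).$$
We have shown that
$$U(B)<w(\Gamma(B))\qquad(\emptyset\neq B\subseteq A).\tag{5}$$

The sets $A$ and $\Gamma(A)$ may overlap. Given a nonempty $B\subseteq S$, put $B'=B\cap\Gamma(A)$ and $B''=B\setminus\Gamma(A)\subseteq A$. No member of $B''$ has a neighbor in $A$, so $\Gamma(B'')\subseteq S\setminus A$. By (3) and (5),
$$U(B)<w(A\cap\Gamma(B'))+w(\Gamma(B''))\le w(\Gamma(B)\cap S).$$
Lemma 1(1) completes the proof. ∎

By Lemma 1(2), one maximum flow decides whether a given set contains an oversupplied subset. This gives Algorithm A.

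> **Algorithm A: Find a minimal oversupplied set of $H$**
>
> 1. Set $A:=V(H)$.
> 2. For each $t\in V(H)$ in turn, delete $t$ from $A$ if $A\setminus\{t\}$ contains an oversupplied set.
> 3. Output $A$.

By Lemma 2, $A$ contains an oversupplied set throughout. At the end no set $A\setminus\{t\}$ contains one, so $A$ itself is a minimal oversupplied set.

### 3.2 Ordering the Agents

Write $\sigma_{uv}=(1-\beta_u\beta_v)_+$. An ordering $\prec$ of $V$ is *balanced* for $U$ if
$$\sum_{u\in\Gamma(v),\ u\succ v}w_u\sigma_{uv}\le U_v\qquad\text{for every }v.\tag{6}$$
To interpret this, note that $u$ would give up $w_u$ in return for $U_u$, which costs $v$ the amount $\beta_vU_u$ at its present ratio. The difference is $w_u(1-\beta_u\beta_v)$. So (6) bounds the total unexploited gain of $v$ from its later neighbors, however many there are.

> **Algorithm B: Find a blocking coalition or a balanced ordering**
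>
> 1. Set $R:=V$ and start an empty list.
> 2. Let $H$ be formed by the profitable edges inside $R$. If there are none, append $R$ to the list in any order and output the list.
> 3. Find $A$ by Algorithm A, and choose $v\in A$ with the largest $\beta_v$.
> 4. If (2) holds, output $A\cup\Gamma_H(A)$.
> 5. Otherwise append $v$ to the list, delete it from $R$, and return to line 2.

**Theorem 1.** *For every undirected network and every vector $U\ge0$, Algorithm B outputs a blocking coalition or a balanced ordering in $O(n^3m)$ arithmetic operations. In particular, every unblocked vector has a balanced ordering.*

*Proof.* A set output in line 4 blocks by Lemma 3. For an agent appended in line 5, the failure of (2) is exactly (6). For an agent appended in line 2, the left side of (6) is zero. There are at most $n$ rounds, each using at most $n$ maximum flows, and each flow takes $O(nm)$ operations [17]. ∎

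## 4 Stable Allocation, Market Equilibrium and Fair Allocation

We now prove the main result. A dispersed allocation puts little weight on each edge, so (6) makes the average of $\sigma_{uv}$ over its transfers small. This forces the loss to be small.

**Theorem 2.** *Let $G$ be any undirected network and let $Y$ be any $\varepsilon$-dispersed allocation. Every stable allocation $X$ satisfies*
$$L(X)\le4\varepsilon+8L(Y).\tag{7}$$
*If an allocation $X$ violates (7), then Algorithm B finds a coalition that blocks it, without being given $Y$.*

*Proof.* By Theorem 1, it suffices to prove (7) when the utility vector $U$ of $X$ has a balanced ordering. Let $\beta$, $\sigma$ and $z$ refer to $X$, and put $h_v=1-\sqrt{z_v}$. Let $\zeta_v=z_v(Y)$, and define
$$\theta_{uv}=\frac1{\sqrt{r_ur_v}}\le1,\qquad\kappa_v=\frac1{\max(1,\zeta_v)},\qquad b_{uv}=y_{uv}p_u\theta_{uv}\kappa_v .$$
Note that
$$\sum_uy_{uv}p_u\theta_{uv}=U_v(Y)/\sqrt{r_v}=p_v\zeta_v.\tag{8}$$

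*Step 1: the edges.* Dispersion gives $y_{uv}w_u\le\varepsilon w_u$ and $\kappa_vy_{uv}w_u\le\varepsilon r_vw_v$. Since $b_{uv}=\kappa_vy_{uv}w_u/\sqrt{r_v}$, these imply
$$\theta_{uv}b_{uv}\le\varepsilon\min\left\{\frac{w_u}{\sqrt{r_v}},\frac{w_v}{\sqrt{r_u}}\right\}.$$
Charge both orientations of each edge to its earlier endpoint. By (6) and (1),
$$\sum_{(u,v)}\theta_{uv}b_{uv}\sigma_{uv}\le2\varepsilon\sum_v\frac{U_v}{\sqrt{r_v}}\le2\varepsilon P .$$
By (8), we also have
$$\sum_{(u,v)}b_{uv}(1-\theta_{uv})\le\sum_{(u,v)}y_{uv}p_u(1-\theta_{uv})\le\delta(Y)P .$$
On each edge, $z_uz_v=\beta_u\beta_v\theta_{uv}^2\ge\big((1-\sigma_{uv})\theta_{uv}\big)^4$. The AM–GM inequality gives
$$h_u+h_v\le2-2(z_uz_v)^{1/4}\le2(1-\theta_{uv})+2\theta_{uv}\sigma_{uv}.$$
Combining the last three displays,
$$\sum_{(u,v)}b_{uv}(h_u+h_v)\le\big(4\varepsilon+2\delta(Y)\big)P.\tag{9}$$

*Step 2: the agents.* Define $a_v$ and $a'_u$ by
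$$\sum_ub_{uv}=(1-a_v)p_v,\qquad\sum_vb_{uv}=(1-a'_u)p_u .$$
By (8), $a_v=(1-\zeta_v)_+$. Moreover,
$$a'_u=\Big(1-\sum_vy_{uv}\theta_{uv}\Big)\cdot1+\sum_vy_{uv}\theta_{uv}(1-\kappa_v)$$
is a convex combination of $1$ and the numbers $1-\kappa_v$. Jensen's inequality and (8) give
$$\sum_up_u(a'_u)^2\le\delta(Y)P+\sum_vp_v\zeta_v(1-\kappa_v)^2 .$$
If $\zeta_v\le1$, then $\kappa_v=1$ and $a_v^2\le4(1-\sqrt{\zeta_v})^2$. If $\zeta_v>1$, then $a_v=0$ and $\zeta_v(1-\kappa_v)^2=(\zeta_v-1)^2/\zeta_v\le4(1-\sqrt{\zeta_v})^2$. Therefore
$$\sum_vp_v\big(a_v^2+(a'_v)^2\big)\le\big(\delta(Y)+4\Delta(Y)\big)P.\tag{10}$$

*Step 3: the loss.* By the definitions of $a$ and $a'$,
$$2PL(X)=2\sum_vp_vh_v=\sum_{(u,v)}b_{uv}(h_u+h_v)+\sum_vp_v(a_v+a'_v)h_v .$$
Apply (9), (10) and the inequality $(a+a')h\le a^2+(a')^2+h^2/2$ to obtain
$$2L(X)\le4\varepsilon+3\delta(Y)+4\Delta(Y)+\Delta(X)/2 .$$
By Proposition 2, $\Delta(X)/2\le L(X)$ and $3\delta(Y)+4\Delta(Y)\le8L(Y)$. This proves (7). ∎

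The allocation $Y$ is only a witness to the structure of the network, and the stable allocation $X$ need not be dispersed. A witness is often easy to write down, as in the following cases.

**Corollary 1.** *Let $L_{\max}$ be the supremum of the loss over stable allocations.*

1. *On every $d$-regular graph with equal weights, $L_{\max}\le4/d$.*
2. *Take any network, replace each agent by $N$ copies of the same weight, and replace each edge by an arbitrary $d$-regular bipartite graph between the copies. Then $L_{\max}\le4/d$.*
3. *On every $d$-regular graph with i.i.d. weights in $[1,W]$, we have $\mathbb E\,L_{\max}\le20W^2/d$.*

The proof is in the Appendix. Classical replication is case (2) with $d=N$.

The argument does not depend on all neighbors valuing a resource equally. In a *linear exchange market*, agent $v$ owns one unit of good $v$ and has utility $U_v=\sum_u\mu_{vu}x_{uv}$, with $\mu_{vu}\ge0$. Prices $p>0$ and an allocation $Y$ with utilities $U^*>0$ form an *equilibrium* if
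$$\sum_vy_{uv}=1,\qquad\sum_uy_{uv}p_u=p_v,\qquad\mu_{vu}/p_u\le U_v^*/p_v,$$
with equality in the last condition whenever $y_{uv}>0$. When equality holds, good $u$ is a *best buy* for $v$. A coalition blocks if it can redistribute its own goods so that all its members gain.

**Theorem 3.** *Suppose a linear exchange market has an equilibrium $(p,Y)$ such that, whenever $y_{uv}>0$,*

- *$u\ne v$ and good $v$ is a best buy for $u$;*
- *$y_{uv}p_u\le\varepsilon\min(p_u,p_v)$.*

*Then the utilities $U$ of every stable allocation satisfy*
$$\sum_vp_v\Big(1-\sqrt{U_v/U_v^*}\Big)^2\le4\varepsilon\,p(V).$$

*Proof.* Put $z_v=U_v/U^*_v$ and $h_v=1-\sqrt{z_v}$. The equilibrium inequalities give $p_vz_v\le\sum_ux_{uv}p_u$, so $\sum_vp_vz_v\le p(V)$.

Form the undirected network with weights $p_v$ whose edges are the pairs that trade under $Y$. Along its edges, each good is a best buy for the other endpoint. A set blocking the vector $(p_vz_v)$ in this network would therefore block $U$ in the market, using the same fractions. By Theorem 1, this vector has a balanced ordering, with $\sigma_{uv}=(1-z_uz_v)_+$. Since $h_u+h_v\le2-2(z_uz_v)^{1/4}\le2\sigma_{uv}$,
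$$2\sum_vp_vh_v=\sum_{(u,v)}y_{uv}p_u(h_u+h_v)\le4\varepsilon\sum_v\ \sum_{u\in\Gamma(v),\,u\succ v}p_u\sigma_{uv}\le4\varepsilon\,p(V).$$
Finally, $\sum_vp_vh_v^2=2\sum_vp_vh_v-\sum_vp_v(1-z_v)\le2\sum_vp_vh_v$. ∎

The first hypothesis holds in every linear Fisher market once the sellers are counted as agents who want money. For networks, Theorem 3 gives a bound on the plain total error.

**Corollary 2.** *If an undirected network has a fair $\varepsilon$-dispersed allocation, then every stable allocation satisfies $\sum_v|U_v-U^*_v|\le8\sqrt\varepsilon\,w(V)$.*

*Proof.* Price one unit of $u$'s resource at $1+r_u$, so that its whole resource costs $q_u=w_u+U_u^*$ and $q(V)=2w(V)$. By Proposition 2, in a fair allocation $v$ buys only at the unit price $1+1/r_v$. This is the lowest price among its neighbors, and $v$ spends exactly $q_v$. The condition $r_ur_v=1$ is symmetric, so both hypotheses of Theorem 3 hold with prices $q$. By Cauchy–Schwarz and $\sum_vq_vz_v\le q(V)$,
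$$\sum_v|U_v-U_v^*|\le\sum_vq_v\,|1-\sqrt{z_v}|\,(1+\sqrt{z_v})\le\sqrt{4\varepsilon q(V)\cdot4q(V)}.\qquad∎$$

The coalitions found by Algorithm B may be large. If the agents' wealths are comparable, small ones have almost the same force. Recall that $p_v=w_v\sqrt{r_v}$.

**Theorem 4.** *Suppose an undirected network has a fair $\varepsilon$-dispersed allocation, and let $\rho=\max_vp_v/\min_vp_v$. If $K$ is a positive integer and no connected coalition of at most $K$ agents blocks the allocation $X$, then*
$$L(X)\le8\rho/K+17\varepsilon\ln(2/\varepsilon).$$

On a well-mixed network the error vanishes altogether.

**Theorem 5.** *Let $G$ be $d$-regular with arbitrary weights in $[1,W]$. Suppose that every adjacency eigenvalue other than the first has absolute value at most $\lambda d$, where $\lambda\le1/(2000W^3)$. Then every stable allocation gives $U_v=U^*_v=w_v$ to every agent.*

Both proofs are in the Appendix. For fixed $d\ge3$, a random $d$-regular graph has $\lambda\le3/\sqrt d$ with probability tending to 1 [13]. So for a fixed degree $d\ge(6000W^3)^2$, Theorem 5 applies with high probability to all weights in $[1,W]$ at once.

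We finish with the limits of Theorem 2. First, its order is optimal, and individual agents can remain far from their fair utilities.

**Proposition 3.** *For every $d\ge3$, the graph $K_{d,d+1}$ with unit weights has a fair $(1/d)$-dispersed allocation. It also has a stable allocation with loss at least $1/(300d)$ in which one agent receives at least $5/4$ of its fair utility.*

*Proof.* The fair utilities are $(d+1)/d$ on the small side and $d/(d+1)$ on the large side. Equal splitting attains them and is $(1/d)$-dispersed.

Keep the utilities on the large side. Give $3/2+1/(2d)$ to one agent on the small side and $1+1/(2d)$ to each of the others. Suppose a coalition with $i$ agents from the small side and $j$ from the large side can give each member at least this much. Then $i\ge1$, $j\ge i+1$ and $i\ge jd/(d+1)$. This forces $i=d$ and $j=d+1$. The whole network has no resource to spare, so the allocation is stable.

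The favored agent has $z=(3d+1)/(2d+2)\ge5/4$ and wealth $P/(2d)$. Hence $L\ge\Delta/2\ge(\sqrt{5/4}-1)^2/(4d)>1/(300d)$. ∎

Second, the links must be usable in both directions. In a *directed* network an agent may give only along its outgoing arcs.

**Proposition 4.** *For every $d\ge2$, there is a strongly connected directed network with a $(1/d)$-dispersed allocation that has $U=w$, is lex-optimal and is a market equilibrium. The same network has a stable allocation in which agents owning half of all resources receive $w_v/2$ or $3w_v/2$.*

*Proof.* Take layers $V_0,\dots,V_{4d-1}$, with all arcs from $V_i$ to $V_{i+1}$ and indices modulo $4d$. For $i<2d$, let $|V_i|=d$ if $i$ is even and $|V_i|=d+1$ if $i$ is odd. For $i\ge2d$, let $|V_i|=2d$. Each agent of $V_i$ has weight $1/|V_i|$. Equal splitting is $(1/d)$-dispersed and makes all ratios 1. It is therefore lex-optimal, and it is an equilibrium at equal unit prices.

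Now keep ratio 1 in the first $2d$ layers. In each other layer, give ratio $1/2$ to half of the agents and $3/2$ to the rest. Suppose a nonempty $S\ne V$ can give each member at least this utility, and let $s_i=w(S\cap V_i)$. If $s_{i+1}>0$ then $s_i>0$, and if $s_{i+1}=1$ then $s_i=1$. So every $s_i$ lies in $(0,1)$.

For $0\le i<2d-1$ we have $s_{i+1}\le s_i$. The inequality is strict, because no number in $(0,1)$ is a multiple of both $1/d$ and $1/(d+1)$. Thus $s_0,s_2,\dots,s_{2d-2}$ are $d$ distinct elements of $\{1/d,\dots,(d-1)/d\}$, which is impossible. The whole network has no resource to spare, so the allocation is stable. ∎

## 5 Conclusion

On an undirected network where nearly fair trade can be dispersed, the freedom of coalitions to leave determines the BD utilities up to a small average loss. Neither replication nor a bound on the number of goods is needed, and an allocation whose loss exceeds the bound can be blocked in polynomial time.

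Three questions remain open. Theorem 5 shows that vanishing dispersion is not necessary, and we do not have a characterization of the networks with a small core. We do not know whether the order $\sqrt\varepsilon$ in Corollary 2 is optimal. Finally, Theorem 3 and Proposition 4 leave open the case of markets whose trade runs along short directed cycles.

## References

1. Alon, N., Chung, F.R.K.: Explicit construction of linear sized tolerant networks. Discrete Math. 72 (1988)
2. Anderson, R.M.: An elementary core equivalence theorem. Econometrica 46 (1978)
3. Anderson, R.M., Zame, W.R.: Edgeworth's conjecture with infinitely many commodities: $L^1$. Econometrica 65 (1997)
4. Atkinson, A.B.: On the measurement of inequality. J. Econ. Theory 2 (1970)
5. Barman, S., Echenique, F.: The Edgeworth conjecture with small coalitions and approximate equilibria in large economies. In: EC (2020). arXiv:1905.05165
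6. Bondy, J.A., Fan, G.: Optimal paths and cycles in weighted graphs. Ann. Discrete Math. 41 (1989)
7. Braverman, M., Liu, J., Xue, E., Zhou, C.: Stronger core results with multidimensional prices. arXiv:2603.17862 (2026)
8. Cheng, Y., Deng, X., Li, Y., Yan, X.: Tight incentive analysis on Sybil attacks to market equilibrium of resource exchange over general networks. In: EC (2022)
9. Cheng, Y., Deng, X., Qi, Q., Yan, X.: Truthfulness of a network resource-sharing protocol. Math. Oper. Res. 48 (2023)
10. Debreu, G.: The rate of convergence of the core of an economy. J. Math. Econ. 2 (1975)
11. Debreu, G., Scarf, H.: A limit theorem on the core of an economy. Int. Econ. Rev. 4 (1963)
12. Edgeworth, F.Y.: Mathematical Psychics. Kegan Paul (1881)
13. Friedman, J.: A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc. 195 (2008)
14. Gale, D.: A theorem on flows in networks. Pacific J. Math. 7 (1957)
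15. Georgiadis, L., Iosifidis, G., Tassiulas, L.: Exchange of services in networks: competition, cooperation, and fairness. In: SIGMETRICS (2015)
16. Mas-Colell, A.: A refinement of the core equivalence theorem. Econ. Lett. 3 (1979)
17. Orlin, J.B.: Max flows in $O(nm)$ time, or better. In: STOC (2013)
18. Ostroy, J.M., Zame, W.R.: Nonatomic economies and the boundaries of perfect competition. Econometrica 62 (1994)
19. Wu, F., Zhang, L.: Proportional response dynamics leads to market equilibrium. In: STOC (2007)
20. Yan, X., Zhu, W.: A polynomial time algorithm for fair resource allocation in resource exchange. In: FAW (2019). arXiv:1905.01670

## 6 Appendix

### Proof of Corollary 1

By Cauchy–Schwarz, $F\le w(V)$ for every allocation. In case (1), equal splitting attains this value and is $(1/d)$-dispersed, so Theorem 2 applies with $L(Y)=0$.

In case (2), let each copy spread each transfer of the original BD allocation evenly over the $d$ corresponding links. This allocation $Y$ is $(1/d)$-dispersed. Averaging any allocation over the copies gives an allocation of the original network. By concavity of the square root, $Y$ therefore maximizes $F$, and again $L(Y)=0$.

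In case (3), let $D_u=w(\Gamma(u))$ and $y_{uv}=w_v/D_u\le W/d$. The exchange ratio of $v$ is $\gamma_v=\sum_{u\in\Gamma(v)}w_u/D_u\ge1/W$, and each term is at most $W/d$. So no transfer exceeds a $W^2/d$ share on either side. We may assume $W^2\le d$, since $L\le1$.

Write $\gamma_v=\sum_u(w_u/D_v)(D_v/D_u)$. Jensen's inequality gives $F(Y)\ge\sum_{(u,v)}w_uw_v/\sqrt{D_uD_v}$. Also $w(V)=\sum_{(u,v)}w_uw_v/D_u$. Hence, for every $D>0$,
$$w(V)-F(Y)\le\frac12\sum_{(u,v)}w_uw_v\big(D_u^{-1/2}-D_v^{-1/2}\big)^2\le2\sum_uw_uD_u\big(D_u^{-1/2}-D^{-1/2}\big)^2\le2\sum_uw_u\Big(1-\frac{D_u}D\Big)^2 .$$
Take $D=\mathbb E D_u$. Then $\mathbb E(1-D_u/D)^2\le W/d$, and $w_u/w(V)\le W/n$. Since $L(Y)\le1-F(Y)/w(V)$, we get $\mathbb E\,L(Y)\le2W^2/d$. Theorem 2 gives the claim. ∎

### Proof of Theorem 4

**Lemma 4.** *Let $0<\eta<1$. Let $H$ be a nonempty graph with vertex sizes $s_v>0$ such that $s(\Gamma_H(v))\ge s_v/\eta$ for every $v$. Then $H$ contains a tree with nonnegative edge volumes whose total at each tree vertex $v$ lies in $J_v=[(1-\eta)s_v,s_v]$. The tree has at most $\lceil s_{\max}/(\eta s_{\min})\rceil$ vertices.*

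*Proof.* We grow a tree $T$ with an active vertex $v$ and a closed interval $I\subseteq(0,s_v]$ of length $\eta s(T)$. The invariant is that, for every $\tau\in I$, there are edge volumes such that the total at each other tree vertex $u$ lies in $J_u$, and the total at $v$ plus $\tau$ lies in $J_v$. Start with any single vertex $v$ and $I=J_v$.

Since $s(T)<s_v/\eta\le s(\Gamma_H(v))$, the active vertex has a neighbor $u\notin T$. Add the edge $uv$. There are three cases.

- If $I$ meets $J_u$, give the edge a volume in the intersection and stop.
- If $J_u$ lies below $I$, keep $v$ active and replace $I$ by $\{\tau-j:\tau\in I,\ j\in J_u\}$. For the point $\tau-j$, the new edge gets volume $j$.
- If $J_u$ lies above $I$, make $u$ active and replace $I$ by $\{j-\tau:\tau\in I,\ j\in J_u\}$. For the point $j-\tau$, the new edge gets volume $\tau$.

In the last two cases the length grows by $\eta s_u$ and the invariant is preserved. The graph is finite, so the first case eventually occurs. Just before it does, $|T|<s_{\max}/(\eta s_{\min})$. ∎

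Let $Y$ be the fair dispersed allocation and put $c_{uv}=y_{uv}p_u$. By Proposition 2(3), $c$ is supported on edges with $r_ur_v=1$. It satisfies $\sum_vc_{uv}=p_u$, $\sum_uc_{uv}=p_v$ and $c_{uv}\le\varepsilon\min(p_u,p_v)$.

Put $z_v=z_v(X)$ and $h_v=1-\sqrt{z_v}$. For $0<t\le2$, let $E_t$ be the set of edges with $r_ur_v=1$ and $h_u+h_v>t$. Let $c(E_t)$ be their total weight in both directions. Then
$$2PL(X)=\sum_{(u,v)}c_{uv}(h_u+h_v)\le\int_0^2c(E_t)\,dt.\tag{11}$$

Fix $t\in[16\rho/K,2]$ and let $\eta=t/4$. For each endpoint $v$ of an edge of $E_t$, put
$$g_v=\max\{\sqrt{z_v}+t/2,\ 1/2\},\qquad\beta'_v=r_vg_v^2,\qquad s_v=w_v\sqrt{\beta'_v}=p_vg_v .$$
On an edge of $E_t$ we have $(\sqrt{z_u}+t/2)+(\sqrt{z_v}+t/2)<2$. Hence $g_u,g_v\in[1/2,2]$ and $g_ug_v\le1$, so $\beta'_u\beta'_v\le1$. Also $\sqrt{z_v}\le(1-\eta)g_v$, which gives $U_v<(1-\eta)w_v\beta'_v$.

Suppose that a subgraph of $E_t$ satisfies the hypothesis of Lemma 4. The resulting tree has at most $\lceil16\rho/t\rceil\le K$ vertices. On a tree edge $uv$ of volume $\varphi$, let $u$ give $\varphi/\sqrt{\beta'_u}$ and let $v$ give $\varphi/\sqrt{\beta'_v}$. Each member $v$ then gives at most $w_v$ and receives at least $(1-\eta)s_v\sqrt{\beta'_v}>U_v$. So the tree blocks, contrary to the assumption.

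We can therefore repeatedly delete a vertex $v$ whose remaining neighbors in $E_t$ have total size less than $s_v/\eta$. Their total wealth is at most $16p_v/t$, so $c(E_t)\le32\varepsilon P/t$.

Let $t_0=\max(16\rho/K,\varepsilon)$. If $t_0>2$, the theorem follows from $L\le1$. Otherwise use $c(E_t)\le P$ for $t<t_0$ in (11), and obtain
$$L(X)\le t_0/2+16\varepsilon\ln(2/t_0)\le8\rho/K+17\varepsilon\ln(2/\varepsilon).\qquad∎$$

### Proof of Theorem 5

The smallest adjacency eigenvalue is at most $-1$, so $d\ge1/\lambda\ge2000W^3$. Let $e(A,B)$ count the ordered adjacent pairs in $A\times B$. The expander mixing lemma [1] states that
$$\big|e(A,B)-d|A||B|/n\big|\le\lambda d\sqrt{|A||B|}.$$
Let $U$ be the utility vector of a stable allocation. Since all weights are at least 1, summing (6) over a set $T$ shows, for every $\eta>0$, that
$$T\text{ spans at most }U(T)/\eta\text{ edges with }\beta_u\beta_v\le1-\eta.\tag{12}$$
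Assume that $U\ne w$. We remove a set of overpaid agents and show that the rest would block.

*Step 1: the set $D_0=\{v:\beta_v>2\}$ has fewer than $n/10$ members.* Otherwise $\sum_v(U_v-w_v)_+\ge n/10$. Since $U(V)\le w(V)$, also $\sum_v(w_v-U_v)_+\ge n/10$. Let $\eta=1/(20W)$ and $T=\{v:\beta_v\le1-\eta\}$. Agents outside $T$ contribute at most $n/20$ to the last sum, so $|T|\ge\eta n$. By mixing, $T$ spans at least $d|T|(\eta-\lambda)/2\ge d|T|\eta/4$ edges. By (12), it spans at most $W|T|/\eta$. Thus $d\le1600W^3$, a contradiction.

*Step 2: there is a nonempty set $S$ with $U(S)<w(S)$ in which every agent has ratio at most 2 and more than $2d/3$ neighbors in $S$.* If $D_0=\emptyset$, remove from $V$ one agent with $\beta_v>1$, or nobody if there is no such agent.

Otherwise we use the standard pruning argument for expanders. Starting from $D_0$, repeatedly add a vertex that has at least $d/3$ neighbors in the current set. Let $k=\lfloor|D_0|/(2W)\rfloor+1\le|D_0|$. Suppose that $k$ vertices are added, forming a set $Z$. Then $|D_0\cup Z|\le\min\{n/5,(2W+1)k\}$, and
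$$dk/3\le e(Z,D_0\cup Z)\le dk\big(1/5+\lambda\sqrt{2W+1}\big),$$
which is false. So the process ends at a set $D$ with $|D\setminus D_0|\le|D_0|/(2W)$. Then $U(D)-w(D)>|D_0|-|D_0|/2>0$, and $S=V\setminus D$ has the required properties.

*Step 3: the contradiction.* Since $S$ does not block, Lemma 1 gives a nonempty $B\subseteq S$ with $U(B)\ge w(Q)$, where $Q=\Gamma(B)\cap S$. In particular $|Q|\le2W|B|$. By mixing,
$$2d|B|/3\le e(B,Q)\le d|B|\big(|Q|/n+\lambda\sqrt{2W}\big).$$
Hence $|Q|\ge n/2$ and $|B|\ge n/(4W)$.

Let $R=S\setminus Q$ and $M=\Gamma(R)\cap S$. No edge joins $R$ to $B$, so $M\cap B=\emptyset$ and
$$U(M)\le U(S)-U(B)<w(S)-w(Q)=w(R)\le W|R| .$$
In particular $R\ne\emptyset$. Mixing, applied to $e(R,B)=0$, gives $|R|\le\lambda^2n^2/|B|\le4W\lambda^2n$. The set $M'=\{u\in M:\beta_u>1/4\}$ has at most $4W|R|$ members, so
$$e(R,M')\le d|R|\big(16W^2\lambda^2+2\lambda\sqrt W\big)\le d|R|/3 .$$
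It follows that $e(R,M\setminus M')\ge d|R|/3$. Thus $R\cup M$ spans at least $d|R|/6$ edges with $\beta_u\beta_v\le1/2$. By (12), it spans at most $2U(R\cup M)\le6W|R|$ such edges. This gives $d\le36W$, a contradiction.

Every stable allocation therefore has $U=w$. Since $X^*$ is stable, $U^*=w$ as well. ∎
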